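# The Memory–Accuracy Trade-off in Single-Pass Tucker Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The factor matrices of a rank-$r$ Tucker approximation of an order-$N$ tensor can be computed in one pass from a sketch about as large as the factors, at the price of a factor of order $N$ in squared error. Known sketches that approach the optimal error hold at least $r^N$ numbers, the size of the core. We determine the trade-off between these extremes. For an error ratio $\alpha$, it is governed by the least degree $d$ of a polynomial that vanishes at $0$ and lies in $[1,\alpha]$ at $1,\dots,N$. For all but finitely many $\alpha\in(1,N)$, evaluating the error of given factors takes $\Theta(r^{d/2})$ linear measurements. For side length $O(r)$, finding $\alpha$-optimal factors and estimating the optimal error have the same exponent up to an additive $2$. Near-optimal factors therefore take $r^{\Theta(\sqrt N)}$ memory, far less than the core and more than any fixed polynomial. The lower bound is unconditional and covers every one-pass algorithm that accepts linear updates. Polynomial memory suffices when the data arrive as slices.

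## 1 Introduction

### 1.1 Motivation

A rank-$r$ Tucker approximation of an $I\times\cdots\times I$ tensor of order $N$ consists of factor matrices with $NIr$ entries and a core with $r^N$ entries. Once the factors are fixed, the best core is a projection of the data. Often the factors, or just the attainable error, are all that one wants from a first pass. A two-pass method computes the core later. The nodes of a distributed system can compress their own data once they agree on factors. A user may want to know whether rank $r$ is adequate before allocating a core.

The two-pass method of [1], developed further in [2], obtains factors from a sketch of size $O(NIr)$, with an error bound that grows linearly in $N$. Its one-pass version adds a core sketch whose size is exponential in $N$. This raises two questions. Does small memory force the loss of a factor $N$? Must a method that avoids the loss store something as large as the core?

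We show that the answers are yes and no. Memory $r^c$ buys an error ratio of about $N/(4c^2)$ for $1\ll c\ll\sqrt N$, and no algorithm does better. Any fixed ratio $1+\varepsilon$ is reached at memory $r^{\Theta(\sqrt N)}$. The reason is that the Tucker error measures a union of $N$ events, one for each mode. A sketch of size $r^{d/2}$ can measure the intersections of $d$ of these events, and it cannot see higher-order correlations.

**The Streaming Model.** The tensor starts at zero and receives updates $\mathcal X\leftarrow\mathcal X+\mathcal H$. A *linear sketch of size $m$* stores $m$ random linear functionals of $\mathcal X$. An *$m$-bit algorithm* keeps any $m$ bits between updates. As in [1], we do not charge for random test matrices, which we call the seed. Computation is unrestricted.

Let $\mathrm{err}(\mathbf U)$ be the squared error of factors $\mathbf U$ with their best core, and let $\mathrm{opt}$ be its minimum at rank $r$. For $\alpha\ge1$ we consider three tasks, each to be solved with probability $2/3$ on every input.

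- **Evaluate.** Given rank-$r$ factors $\mathbf U$ after the stream, chosen independently of the seed, return a number in $[\mathrm{err}(\mathbf U),\alpha\,\mathrm{err}(\mathbf U)]$.
- **Estimate.** Return a number in $[\mathrm{opt},\alpha\,\mathrm{opt}]$.
- **Find.** Return rank-$r$ factors $\mathbf U$ with $\mathrm{err}(\mathbf U)\le\alpha\,\mathrm{opt}$.

### 1.2 Review of Previous Work

**Pass-Efficient Matrix Approximation.** For matrices, ratio $1+\varepsilon$ costs $\Theta(Ir/\varepsilon)$ words [3], and the optimal error can be estimated from $\mathrm{poly}(r/\varepsilon)$ measurements [4, 5]. In these results the accuracy does not affect the exponent of $r$.

**Tucker Decomposition.** The higher-order SVD (HOSVD) has ratio $N$ [6]. Fahrbach and Ghadiri [7] show that this is tight for HOSVD and two of its refinements. Their lower bounds concern those particular algorithms.

**Pass-Efficient Tucker Decomposition.** Other one-pass methods appear in [8, 9, 10]. Sketching algorithms with ratio $1+\varepsilon$ and running time exponential in the rank appear in [11, 12]. To our knowledge, all earlier sketches with ratio $1+\varepsilon$ have size at least $r^N$, and the only lower bounds for our three tasks were those inherited from matrices.

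**Ideas Used Here.** Approximating a union from its low-order intersections, and the extremal problem (2.1), are due to Linial and Nisan [13]. See [14, 15] for the closely related approximate degree of OR, and [16] for dual polynomials as a source of hard instances. The square-root saving in our estimator follows the idea of Gosset and Smolin [17], and its regression step is that of [1]. Yang [18] combines moment matching, random rotations and Gaussian smoothing to bound sketches of Schatten norms. Appendix D adapts the Fourier reductions from streaming algorithms to linear sketches in [19, 20]. Appendix E uses online learning of quantum states [21].

## 2 Methodology

We replace the Tucker error by a low-degree surrogate, sketch the surrogate, and minimize the resulting estimate.

### 2.1 Notation

Throughout, $N\ge3$ and $\mathcal X\in\mathbb R^{I^N}$ has mode-$n$ unfolding $\mathbf X^{(n)}$. The letters $C,c$ denote positive absolute constants unless stated otherwise. On vectors and tensors $\|\cdot\|$ is the Euclidean norm, and on matrices it is the operator norm.

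Rank-$r$ factors are tuples $\mathbf U=(\mathbf U_1,\dots,\mathbf U_N)$ of $I\times r$ matrices with orthonormal columns. They define commuting orthogonal projections
$$P_n\mathcal X=\mathcal X\times_n\mathbf U_n\mathbf U_n^\top,\qquad R_n=\mathrm{Id}-P_n,\qquad P_S=\prod_{n\in S}P_n .$$
Then $\mathrm{err}(\mathbf U)=\|\mathcal X-P_{[N]}\mathcal X\|^2\ge\|R_n\mathcal X\|^2$ for every $n$.

### 2.2 A Low-Degree Surrogate

For $1\le d\le N$ define
$$\gamma_d=\min\{\gamma:\ \exists p,\ \deg p\le d,\ p(0)=0,\ 1\le p(h)\le\gamma\ \text{ for } h=1,\dots,N\}.\tag{2.1}$$
We have $N=\gamma_1\ge\gamma_2\ge\dots\ge\gamma_N=1$. The following estimate is classical [13, 14], and Appendix F recalls its proof.

**Lemma 2.1.** $N/d^2-1\le\gamma_d\le 1+(N-1)/d^2$.

The operator $K=\sum_nR_n$ has eigenvalues in $\{0,\dots,N\}$, and its kernel is the range of $P_{[N]}$. For an optimal $p$ in (2.1), the surrogate $F(\mathbf U)=\langle\mathcal X,p(K)\mathcal X\rangle$ therefore satisfies
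$$\mathrm{err}(\mathbf U)\le F(\mathbf U)\le\gamma_d\,\mathrm{err}(\mathbf U).\tag{2.2}$$
For $d=1$, minimizing $F$ is exactly HOSVD.

Let $d\ge2$. Write $p(h)=p(1)h+h(h-1)q(h)$ and $q(N-x)=\sum_{i\le d-2}b_i\binom xi$. We have $K(K-1)=\sum_{n\ne n'}R_nR_{n'}$, $\binom{N-K}{i}=\sum_{|S|=i}P_S$ and $R_nP_n=0$. Hence
$$F(\mathbf U)=p(1)\sum_n\|R_n\mathcal X\|^2+\sum_{n\ne n'}\ \sum_{\substack{S\not\ni n,n'\\ |S|\le d-2}}b_{|S|}\,\langle R_n\mathcal X,P_SR_{n'}\mathcal X\rangle .\tag{2.3}$$
We index the terms by triples $(n,n',S)$, using $(n,n,\emptyset)$ for the first sum.

Let $B$ be the sum of the absolute values of all coefficients in (2.3). Since $|q(h)|\le\gamma_d\le N$ for $h=2,\dots,N$, the finite differences satisfy $|b_i|\le2^iN$. Thus
$$B\le N^2+N^3\sum_{i\le d-2}\frac{(2N)^i}{i!}\le 9N^{d+1}.\tag{2.4}$$

### 2.3 Sketching and Linear Update

**The Probe.** Put $s=\lceil r^{d/2-1}\rceil$. A probe selects a term $(n,n',S)$ of (2.3), choosing a term with coefficient $b$ with probability $|b|/B$. It then draws the following independently:

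- standard normal vectors $\boldsymbol\psi_n,\boldsymbol\psi_{n'}\in\mathbb R^I$ (a single vector if $n=n'$);
- a standard normal tensor $\mathcal G$ on the modes outside $S\cup\{n,n'\}$ (a scalar if there are none);
- standard normal matrices $\mathbf\Phi,\mathbf\Phi'\in\mathbb R^{(2r+1)\times I}$;
- matrices $\mathbf A,\mathbf A'\in\mathbb R^{s\times I^{|S|}}$ with independent $\mathcal N(0,1/s)$ entries.

Contract $\mathcal X$ with $\mathcal G$ and, if $n'\ne n$, with $\boldsymbol\psi_{n'}$ along mode $n'$. This gives a matrix $\mathbf Y\in\mathbb R^{I\times I^{|S|}}$ with rows indexed by mode $n$. Define $\mathbf Y'$ by exchanging $n$ and $n'$. The probe stores
$$\boldsymbol\psi_n^\top\mathbf Y\mathbf A^\top,\quad\mathbf\Phi\mathbf Y\mathbf A^\top,\quad\boldsymbol\psi_{n'}^\top\mathbf Y'\mathbf A'^\top,\quad\mathbf\Phi'\mathbf Y'\mathbf A'^\top .\tag{2.5}$$
These are at most $16r^{d/2}$ linear functionals of $\mathcal X$. An update is processed by adding its own sketch.

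**Parameters.** For $0<\varepsilon\le1$ set
$$\delta=\frac\varepsilon{10},\quad k=r+1+\Big\lceil\frac{10Nr}{\delta^2}\Big\rceil,\quad J_1=\Big\lceil\frac{10^4B^2}{\delta^2}\Big\rceil,\quad J_2=\lceil CNkr\log(NrJ_1)\rceil .$$
A *group* consists of $J_1$ independent probes.

### 2.4 Error Evaluation

Given $\mathbf U$, let
$$\hat{\mathbf R}=\mathrm{Id}-\mathbf U_n(\mathbf\Phi\mathbf U_n)^\dagger\mathbf\Phi,\qquad \mathbf a^\top=\boldsymbol\psi_n^\top\hat{\mathbf R}\mathbf Y,$$
and define $\hat{\mathbf R}',\mathbf a'$ from the primed data. The vectors $\mathbf A\mathbf a$ and $\mathbf A'\mathbf a'$ can be computed from (2.5) and the seed. So can
$$Z=\langle\mathbf A^\top\mathbf A\mathbf a,\ P_S\,\mathbf A'^\top\mathbf A'\mathbf a'\rangle .\tag{2.6}$$

> **Algorithm 1: One-Pass Error Evaluation**
> 1. During the stream, maintain one group.
> 2. Given $\mathbf U$, let $\hat F(\mathbf U)$ be the average of $B\,\mathrm{sign}(b)\,Z$ over its probes.
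> 3. Return $\hat F(\mathbf U)/(1-\delta)$.

### 2.5 Fixed-Rank Approximation

To find factors, we restrict the search with the factor sketches of [1] and rank the candidates with Algorithm 1.

> **Algorithm 2: One-Pass Factor Recovery**
> 1. Maintain $J_2$ independent groups and the sketches $\mathbf X^{(n)}\mathbf\Omega_n$, where each $\mathbf\Omega_n$ is standard normal with $k$ columns.
> 2. Let $\mathbf Q_n$ be an orthonormal basis for the range of $\mathbf X^{(n)}\mathbf\Omega_n$, extended to $r$ columns if it has fewer. Call $\mathbf U$ a *candidate* if $\mathbf U_n=\mathbf Q_n\mathbf C_n$ for some matrices $\mathbf C_n$.
> 3. Let $\tilde F(\mathbf U)$ be the median of the outputs of Algorithm 1 over the groups.
> 4. Choose a candidate $\hat{\mathbf U}$ that minimizes $\tilde F$ within a factor $1+\delta$. Return $\hat{\mathbf U}$ and $\tilde F(\hat{\mathbf U})$.

### 2.6 Costs and the Distributed Setting

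Algorithm 1 uses only elementary linear algebra. Step 4 of Algorithm 2 is a nonconvex problem in at most $Nkr$ variables, and we do not claim that it runs in polynomial time. The fixed-rank guarantee of [1] likewise assumes an exact nonconvex solver.

If $\mathcal X$ is a sum of tensors held by nodes that share the seed, each node sends one sketch. The storage bounds below are then bounds on message length.

## 3 Main Theorem

**Theorem 3.1 (upper bound).** *Let $2\le d\le N$, $0<\varepsilon\le1$ and $\alpha=(1+\varepsilon)\gamma_d$. Algorithm 1 solves Evaluate with a linear sketch of size*
$$C\varepsilon^{-2}N^{2d+2}\,r^{d/2}.$$
*Algorithm 2 solves Estimate and Find with a linear sketch of size*
$$C\varepsilon^{-2}N^2Ir+C\varepsilon^{-4}N^{2d+5}\,r^{d/2+2}\log(Nr/\varepsilon).$$

**Theorem 3.2 (lower bound).** *Let $1\le d<N$, $0<\varepsilon\le1/2$ and $r\ge C(N/\varepsilon)^8$. Suppose that a linear sketch of size $m$, or an $m$-bit algorithm, does one of the following.*

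*(i) It solves Evaluate, Estimate or Find with $1\le\alpha\le(1-\varepsilon)\gamma_d$, for some $I\ge2r$.*

*(ii) It solves Find with output factors of rank $r'\ge r$ and $1\le\alpha\le\gamma_d\,r/(100r')$, for some $I\ge12r'$. The benchmark is still the rank-$r$ optimum.*

*Then*
$$m\ge\frac{c\varepsilon}{N}\Big(\frac{c\varepsilon r}{N}\Big)^{(d+1)/2}.$$

For $m$-bit algorithms, the proof needs correctness only on explicit Gaussian streams of length at most $I^{2N}+1$. The two theorems meet at the same thresholds $\gamma_d$.

**Corollary 3.3.** *Fix $N$ and $\alpha\in(1,N)\setminus\{\gamma_2,\dots,\gamma_{N-1}\}$, and let $d$ be least with $\gamma_d<\alpha$. For $I\ge2r$ and $r\to\infty$, the smallest linear sketch has size*

- *$\Theta(r^{d/2})$ for Evaluate;*
- *$\Omega(r^{d/2})$ and $O(Ir+r^{d/2+2}\log r)$ for Estimate and Find.*

*The implied constants depend on $N$ and $\alpha$, and*
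$$\sqrt{\frac N{\alpha+1}}\le d\le1+\sqrt{\frac N{\alpha-1}} .\tag{3.1}$$
*If $\alpha=1+\varepsilon$ with $2^{-N}\le\varepsilon\le1/3$, then $d=\Theta(\sqrt{N\log(1/\varepsilon)})$ with absolute constants.*

Two kinds of streams are named in [1]: linear updates, and slices that arrive one at a time. The next result separates them by more than any fixed polynomial.

**Proposition 3.4.** *Let $\mathcal X_1,\dots,\mathcal X_T\in\mathbb Z^{I^N}$, with $b$-bit entries, arrive as slices along an additional uncompressed mode. A deterministic algorithm keeps $\mathrm{poly}(N,I,1/\varepsilon,\log T,b)$ bits between arrivals and then reports $\sum_t\mathrm{err}_{\mathcal X_t}(\mathbf U)$ within a factor $1\pm\varepsilon$, simultaneously for all factors of all ranks.*

As in Theorem 3.2, the time and scratch space used to absorb one arrival are unrestricted.

## 4 Examples

**Low Order.** If $\deg p\le2$, then $p(h)/h$ is affine, so the constraints at $1$ and $N$ force $p(h)\ge h(N+1-h)/N$ on $[1,N]$. This polynomial is feasible, so $\gamma_2=\lfloor(N+1)^2/4\rfloor/N$. Degree below $N$ is equivalent to $\sum_h(-1)^h\binom Nhp(h)=0$, which gives $\gamma_{N-1}=2^{N-1}/(2^{N-1}-1)$. For four-way tensors, such as the aerosol data in [1], the complexity of Evaluate is therefore as follows.

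| Ratio | $3/2<\alpha<4$ | $8/7<\alpha<3/2$ | $1<\alpha<8/7$ |
|---|---|---|---|
| Sketch size | $\Theta(r)$ | $\Theta(r^{3/2})$ | $\Theta(r^2)$ |

**A Fixed Memory Budget.** Let $I=2r$ and allow $O(r^c)$ measurements, where $c$ is an integer with $4\le c<N/2$. As $r\to\infty$, the best ratio for Find lies between $N/(4c^2)-1$ and $1+N/(2c-5)^2$.

**The Factor Sketch of [1].** For $I=O(r)$ and output rank $O(r)$, this sketch has size $O(Nr^2)$. Theorem 3.2(ii) with $d=4$ shows that any method that fixes its factors from a sketch of this size has worst-case ratio $\Omega(N)$. The linear dependence on $N$ in the two-pass bound of [1] is thus optimal for its storage.

## 5 Conclusion

One extremal problem for polynomials determines the memory needed to compute Tucker factors, or their error, from linear updates. The exponent is exact for Evaluate away from the thresholds. For Estimate and Find a gap of $r^2\log r$ remains, which does not affect the leading growth in $N$. The lower bound for ranks that are small relative to $N$, and the value of further passes, remain open.

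## Appendix A Proof for Main Results

The standard facts (F1)–(F4) are stated in Appendix F.

### A.1 Proof for Theorem 3.1

Fix $\mathbf U$. By Lemma B.1 and (2.3), $\hat F(\mathbf U)$ has mean $F(\mathbf U)$ and variance at most $972B^2\,\mathrm{err}(\mathbf U)^2/J_1$. By Chebyshev's inequality, with probability at least $0.9$,
$$|\hat F(\mathbf U)-F(\mathbf U)|\le\delta\,\mathrm{err}(\mathbf U).\tag{A.1}$$
By (2.2), the output of Algorithm 1 then lies between $\mathrm{err}(\mathbf U)$ and $\gamma_d\frac{1+\delta}{1-\delta}\mathrm{err}(\mathbf U)$. This solves Evaluate.

For Algorithm 2, condition on the $\mathbf Q_n$. A candidate is described by the entries of the $\mathbf C_n$, at most $Nkr$ real parameters. For a fixed group, let $\Delta$ be the product of the $2J_1$ determinants $\det(\mathbf U_n^\top\mathbf\Phi^\top\mathbf\Phi\mathbf U_n)$, including the primed ones. Where $\Delta>0$, Cramer's rule expresses $\Delta\hat F$ as a polynomial in the parameters. The functions $F$ and $\mathrm{err}$ are polynomials of degree at most $2N$.

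The event that $\Delta>0$ and (A.1) holds is therefore given by three polynomial inequalities of degree at most $4rJ_1+2N$. For each candidate it has probability at least $0.9$. By (F2), with probability at least $0.9$, every candidate satisfies (A.1) in at least $80\%$ of the groups. In that case
$$\mathrm{err}(\mathbf U)\le\tilde F(\mathbf U)\le\gamma_d\tfrac{1+\delta}{1-\delta}\,\mathrm{err}(\mathbf U)\quad\text{for all candidates }\mathbf U.$$
Together with Lemma B.2, this gives, with probability at least $0.8$,
$$\mathrm{opt}\le\mathrm{err}(\hat{\mathbf U})\le\tilde F(\hat{\mathbf U})\le\gamma_d\frac{(1+\delta)^4}{1-\delta}\,\mathrm{opt}\le\alpha\,\mathrm{opt}.$$
The two sketches have sizes at most $16J_1r^{d/2}$ and $NIk+16J_1J_2r^{d/2}$. The stated bounds follow from (2.4). ∎

### A.2 Proof for Theorem 3.2

**The Instance.** Write $\gamma=\gamma_d$. Lemma F.1 gives permutation-invariant distributions $\nu^+,\nu^-$ on subsets of $[N]$ with equal $d$-wise marginals. The subset is nonempty with probability $1$ under $\nu^+$ and $1/\gamma$ under $\nu^-$.

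Take positive integers $L,w,w_0$ with $w\le w_0\le2w$, and $\eta\in(0,1]$, such that
$$w\ge C_0N^2L^4/\eta^2\tag{A.2}$$
for a large absolute constant $C_0$. Put $w_1=\dots=w_L=w$, $I_0=w_0+Lw$ and $D=I_0^N$. The tensor will be supported on the first $I_0$ coordinates of each mode.

Independently in each mode $n$, split $\mathbb R^{I_0}$ into Haar-random orthogonal *blocks* of dimensions $w_0,\dots,w_L$, with projectors $\mathbf\Pi_{n,0},\dots,\mathbf\Pi_{n,L}$. We call this choice the *frame*. For $j\in[L]$ and $S\subseteq[N]$ define the trace-one operator
$$\rho_{j,S}=\bigotimes_{n\in S}\frac{\mathbf\Pi_{n,j}}{w}\ \otimes\ \bigotimes_{n\notin S}\frac{\mathbf\Pi_{n,0}}{w_0}.$$
For $\Gamma\subseteq[L]$, let $\mathbb P_\Gamma$ be the law under which $\mathcal X$, given the frame, is centered Gaussian with covariance
$$\Sigma_\Gamma=\frac\eta D\,\mathrm{Id}+2\rho_{1,\emptyset}+\sum_{j\in\Gamma}\mathbb E_{S\sim\nu^+}\rho_{j,S}+\sum_{j\in[L]\setminus\Gamma}\mathbb E_{S\sim\nu^-}\rho_{j,S}.$$
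For factors $\mathbf U$ of any rank, the discarded fraction of block $j$ is
$$\theta_{n,j}=1-\frac{\mathrm{tr}(\mathbf U_n\mathbf U_n^\top\mathbf\Pi_{n,j})}{w_j}\in[0,1],\qquad\theta_j=\frac1N\sum_n\theta_{n,j}.$$

Lemma C.1 shows that, with $\mathbb P_\Gamma$-probability at least $0.99$, both of the following hold.

**(a)** Every $\mathbf U$ has $\mathrm{err}(\mathbf U)\ge2\theta_0+\sum_{j\in\Gamma}\theta_j-\eta$.

**(b)** For every $\Lambda\subseteq[L]$, factors spanning all blocks except those in $\Lambda$ have error at most $|\Lambda\cap\Gamma|+|\Lambda\setminus\Gamma|/\gamma+2\eta$.

Suppose, for a contradiction, that
$$m\le c\,\eta\,(w/2N)^{(d+1)/2}.\tag{A.3}$$
Call the frame, the seed and the final memory together the *view*. Lemma C.2 for linear sketches, and Lemma D.1 for $m$-bit algorithms, give a third property.

**(c)** If $\Gamma$ and $\Gamma'$ differ in one element, the laws of the view under $\mathbb P_\Gamma$ and $\mathbb P_{\Gamma'}$ are within $0.01$ in total variation.

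**Part (i).** Take $L=\lceil10/\varepsilon\rceil$, $\eta=\varepsilon/(20N)$, $w=\lfloor r/L\rfloor$ and $w_0=r-(L-1)w$. The hypothesis on $r$ gives (A.2) and $w_0\le2w$. Also $I_0=r+w\le I$.

Rank-$r$ factors satisfy $\sum_jw_j\theta_{n,j}\ge I_0-r=w$, so
$$\bar\theta:=2\theta_0+\sum_{j=1}^L\theta_j\ge1 .$$
Under $\mathbb P_{[L]}$, property (a) shows that all rank-$r$ factors have error at least $1-\eta$. Under $\mathbb P_{[L]\setminus\{j\}}$, let $\mathbf U^{(j)}$ be the rank-$r$ factors that omit block $j$. By (b) and $\alpha\le N$,
$$\alpha\,\mathrm{opt}\le\alpha\,\mathrm{err}(\mathbf U^{(j)})\le\alpha(1/\gamma+2\eta)\le1-0.9\varepsilon<1-\eta .\tag{A.4}$$
An answer to Estimate, or to Evaluate at $\mathbf U^{(j)}$, is a function of the view. Comparing it with $1-\eta$ identifies the law with probability at least $2/3-0.01$ under each of the two laws. This contradicts (c).

For Find, let $\mathcal E_j$ be the event that the output satisfies $\bar\theta-\theta_j\le1-\varepsilon/2$. This event depends only on the view. By (a) and (A.4), it has probability at least $2/3-0.01$ under $\mathbb P_{[L]\setminus\{j\}}$. By (c), it has probability above $1/2$ under $\mathbb P_{[L]}$. The expected number of events $\mathcal E_j$ that occur under $\mathbb P_{[L]}$ thus exceeds $5/\varepsilon$. But $\mathcal E_j$ implies $\theta_j\ge\varepsilon/2$ and $\bar\theta\le2$, so at most $4/\varepsilon$ of them can occur together.

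**Part (ii).** Take $L=\lceil20r'/r\rceil$, $\eta=1/(8N)$, $w=\lfloor r/2\rfloor$ and $w_0=r-w$. Then $I_0\le12r'$. Since $\alpha\ge1$, we have $L\le21r'/r\le N$, so (A.2) holds.

Under $\mathbb P_{\{j\}}$, keeping blocks $0$ and $j$ gives $\mathrm{opt}\le(L-1)/\gamma+2\eta\le L/\gamma$. Hence $\alpha\,\mathrm{opt}\le0.21$, and by (a) a successful output has $\theta_j\le1/2$. By (c), each event $\{\theta_j\le1/2\}$ has probability above $1/2$ under $\mathbb P_\emptyset$, so more than $10r'/r$ of them occur on average. But $\sum_{j\ge1}(1-\theta_j)\le r'/w\le3r'/r$ allows at most $6r'/r$.

So (A.3) fails in both parts. Since $\eta\ge c\varepsilon/N$ and $w\ge c\varepsilon r$, the theorem follows. ∎

### A.3 Proof for Corollary 3.3

We have $\gamma_d<\alpha<\gamma_{d-1}$ and $d\ge2$. Apply Theorem 3.1 at degree $d$ and Theorem 3.2 at degree $d-1$, with a sufficiently small accuracy parameter. Lemma 2.1 at these two degrees gives (3.1).

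For the last claim, the least degree that approximates OR on $N$ bits within $\varepsilon\in[2^{-N},1/3]$ is $\Theta(\sqrt{N\log(1/\varepsilon)})$ [15]. A polynomial feasible in (2.1) with $\gamma\le1+\varepsilon$ is such an approximation. Conversely, symmetrize an approximation with error $\varepsilon/8$, subtract its value at $0$, and rescale. The result is feasible with $\gamma\le\frac{1+\varepsilon/4}{1-\varepsilon/4}<1+\varepsilon$. If $\varepsilon/8<2^{-N}$, use $d\le N$ instead. ∎

## Appendix B Probabilistic Analysis of the Sketch

**Lemma B.1.** *For fixed $\mathbf U$ and a fixed term $(n,n',S)$, the estimator (2.6) satisfies $\mathbb EZ=\langle R_n\mathcal X,P_SR_{n'}\mathcal X\rangle$ and $\mathbb EZ^2\le972\,\mathrm{err}(\mathbf U)^2$.*

*Proof.* First average over $\mathbf A,\mathbf A'$. The mean of $Z$ is $\langle\mathbf a,P_S\mathbf a'\rangle$. The vector $\mathbf A^\top\mathbf A\mathbf a$ has second-moment matrix
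$$\mathbf M=(1+1/s)\,\mathbf a\mathbf a^\top+\|\mathbf a\|^2\,\mathrm{Id}/s,$$
and similarly for the primed vector. On the modes in $S$, the projection $P_S$ has rank $r^{|S|}\le s^2$. The second moment of $Z$ is therefore
$$\mathrm{tr}(P_S\mathbf MP_S\mathbf M')\le\Big(4+\frac4s+\frac{r^{|S|}}{s^2}\Big)\|\mathbf a\|^2\|\mathbf a'\|^2\le9\|\mathbf a\|^2\|\mathbf a'\|^2 .$$

Next average over $\boldsymbol\psi_n,\boldsymbol\psi_{n'},\mathcal G$. The vectors $\mathbf a,\mathbf a'$ are the contractions of $\mathcal V=\mathcal X\times_n\hat{\mathbf R}$ and $\mathcal V'=\mathcal X\times_{n'}\hat{\mathbf R}'$ with the same product of at most three independent standard normal arrays. This product has identity covariance, so $\mathbb E\langle\mathbf a,P_S\mathbf a'\rangle=\langle\mathcal V,P_S\mathcal V'\rangle$. Applying the Gaussian inequality $\mathbb E\|\mathbf T\mathbf g\|^4\le3\|\mathbf T\|_F^4$ once per array gives $\mathbb E\|\mathbf a\|^4\le27\|\mathcal V\|^4$. By Cauchy–Schwarz,
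$$\mathbb E\|\mathbf a\|^2\|\mathbf a'\|^2\le27\|\mathcal V\|^2\|\mathcal V'\|^2.$$

Finally average over $\mathbf\Phi,\mathbf\Phi'$. With $\mathbf R=\mathrm{Id}-\mathbf U_n\mathbf U_n^\top$, almost surely
$$\hat{\mathbf R}=\mathbf R-\mathbf U_n(\mathbf\Phi\mathbf U_n)^\dagger\mathbf\Phi\mathbf R .$$
The matrix $\mathbf\Phi\mathbf R$ is centered and independent of $\mathbf\Phi\mathbf U_n$, and $\mathbb E\|(\mathbf\Phi\mathbf U_n)^\dagger\|_F^2=1$ by (F1). Hence $\mathbb E\mathcal V=R_n\mathcal X$ and $\mathbb E\|\mathcal V\|^2=2\|R_n\mathcal X\|^2\le2\,\mathrm{err}(\mathbf U)$. The same holds for $\mathcal V'$, which is independent of $\mathcal V$. The constant is $9\cdot27\cdot4=972$. ∎

**Lemma B.2.** *With probability at least $0.9$, some candidate has error at most $(1+\delta)^2\,\mathrm{opt}$.*

*Proof.* Write $\mathcal X=\mathcal W+\mathcal E$, where $\mathcal W$ is a best approximation of multilinear rank at most $(r,\dots,r)$. Fix $n$, and let the columns of $\mathbf V$ be an orthonormal basis of the row space of $\mathbf W^{(n)}$. Multiplying $\mathcal W$ by a matrix along mode $n$ increases none of its ranks, so optimality gives $\mathbf E^{(n)}\mathbf V=0$. The matrix
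$$\mathbf X^{(n)}\mathbf\Omega_n(\mathbf V^\top\mathbf\Omega_n)^\dagger\mathbf V^\top=\mathbf W^{(n)}+\mathbf E^{(n)}\mathbf\Omega_n(\mathbf V^\top\mathbf\Omega_n)^\dagger\mathbf V^\top$$
has columns in the range of $\mathbf Q_n$. Since $\mathbf E^{(n)}\mathbf\Omega_n$ is independent of $\mathbf V^\top\mathbf\Omega_n$, (F1) gives
$$\mathbb E\|(\mathrm{Id}-\mathbf Q_n\mathbf Q_n^\top)\mathbf W^{(n)}\|_F^2\le\frac{r}{k-r-1}\,\mathrm{opt}\le\frac{\delta^2}{10N}\,\mathrm{opt}.$$

Let $\mathcal W'=\mathcal W\times_1\mathbf Q_1\mathbf Q_1^\top\cdots\times_N\mathbf Q_N\mathbf Q_N^\top$. These projections commute, so $\|\mathcal W-\mathcal W'\|^2$ is at most the sum of the $N$ squared norms above. By Markov's inequality it is at most $\delta^2\mathrm{opt}$ with probability at least $0.9$. Then $\|\mathcal X-\mathcal W'\|\le(1+\delta)\sqrt{\mathrm{opt}}$, and the mode spaces of $\mathcal W'$ extend to a candidate. ∎

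## Appendix C Probabilistic Analysis of the Hard Instance

For an operator $\sigma$ on the tensor space, let
$$\|\sigma\|_\otimes=\sup|\mathrm{tr}\,\sigma(\mathbf M_1\otimes\cdots\otimes\mathbf M_N)|,$$
where the $\mathbf M_n$ range over symmetric matrices of norm at most one.

**Lemma C.1.** *Under (A.2), properties (a) and (b) hold with probability at least $0.99$.*

*Proof.* Fix the frame, and write $\Sigma=\Sigma_\Gamma$ and $\mathbf x=\mathrm{vec}\,\mathcal X$. The mean error of fixed factors is $e(\mathbf U)=\mathrm{tr}\,\Sigma(\mathrm{Id}-P_{[N]})$, and
$$\mathrm{tr}\,\rho_{j,S}(\mathrm{Id}-P_{[N]})=1-\prod_{n\in S}(1-\theta_{n,j})\prod_{n\notin S}(1-\theta_{n,0}).\tag{C.1}$$
For $S=\emptyset$ this is at least $\theta_0$. For $S\ne\emptyset$ it is at least the average of $\theta_{n,j}$ over $n\in S$. By permutation invariance, that average has mean $\theta_j$ under $\nu^+$. Hence $e(\mathbf U)\ge2\theta_0+\sum_{j\in\Gamma}\theta_j$.

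For the factors in (b), expression (C.1) is $1$ if $j\in\Lambda$ and $S\ne\emptyset$, and is $0$ otherwise. The identity term of $\Sigma$ contributes at most $\eta$.

It remains to show that $|\mathrm{err}(\mathbf U)-e(\mathbf U)|\le\eta$ for all $\mathbf U$. Compressing $\mathbf U_n\mathbf U_n^\top$ to $\mathbb R^{I_0}$ gives a symmetric contraction, so this difference is at most $2\|\mathbf x\mathbf x^\top-\Sigma\|_\otimes$. We have
$$\|\Sigma\|\le(L+3)w^{-N},\qquad\|\Sigma\|_F\le(L+3)w^{-N/2}.$$
Apply (F3) to $\Sigma^{1/2}\mathbf M\Sigma^{1/2}$ for each $\mathbf M$ in the net of Lemma F.2, with $u=NI_0^2\ln(1+4N)+6$. With probability at least $0.99$,
$$\|\mathbf x\mathbf x^\top-\Sigma\|_\otimes\le CL\big(\sqrt{u/w^N}+u/w^N\big).$$
Since $N\ge3$, we have $u/w^N\le CN^2L^2/w$. By (A.2), the right side is at most $\eta/2$. ∎

The next lemma is the source of the exponent. Put $\beta=(2N/w)^{(d+1)/2}$.

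**Lemma C.2.** *Let $\Gamma,\Gamma'$ differ in one element, let $0\le\lambda\le\eta/(2D)$, and let $E\subseteq\mathbb R^D$ be a fixed subspace. Project $\mathcal N(0,\Sigma_\Gamma-\lambda\mathrm{Id})$ and $\mathcal N(0,\Sigma_{\Gamma'}-\lambda\mathrm{Id})$ onto $E$. The total variation distance between the projections, averaged over the frame, is at most $6\beta\dim E/\eta$.*

*Proof.* Let $\mathbf Z_{n,i}=(I_0/w_i)\mathbf\Pi_{n,i}-\mathrm{Id}$. This matrix is centered, symmetric and traceless, and $\|\mathbf Z_{n,i}\|_F^2\le I_0^2/w$. Its law is invariant under orthogonal conjugation. The traceless symmetric matrices form an irreducible representation of dimension at least $I_0^2/2$, so the covariance of $\mathbf Z_{n,i}$ is scalar on that space. Therefore
$$\mathrm{Cov}(\mathbf Z_{n,i})\preceq(2/w)\,\mathrm{Id}.\tag{C.2}$$

Let $j$ be the element in which $\Gamma$ and $\Gamma'$ differ. For $S\subseteq[N]$, set $i(n)=j$ if $n\in S$ and $i(n)=0$ otherwise. Then
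$$D\rho_{j,S}=\bigotimes_n(\mathrm{Id}+\mathbf Z_{n,i(n)})=\sum_{S'\subseteq[N]}Z_{S',S},$$
where $Z_{S',S}$ acts as $\mathbf Z_{n,i(n)}$ on modes $n\in S'$ and as the identity elsewhere. This operator depends on $S$ only through $S\cap S'$. Because $\nu^+$ and $\nu^-$ have equal $d$-wise marginals, the terms with $|S'|\le d$ cancel:
$$D(\Sigma_\Gamma-\Sigma_{\Gamma'})=\pm(\mathbb E_{S\sim\nu^+}-\mathbb E_{S\sim\nu^-})\sum_{|S'|>d}Z_{S',S}.\tag{C.3}$$

Fix $S$ and unit vectors $\mathbf x,\mathbf y\in\mathbb R^D$. Let $\mathbf X,\mathbf Y$ be their unfoldings with row modes $S'$. Then
$$\langle\mathbf x,Z_{S',S}\mathbf y\rangle=\Big\langle\bigotimes_{n\in S'}\mathbf Z_{n,i(n)},\ \mathbf X\mathbf Y^\top\Big\rangle,\qquad\|\mathbf X\mathbf Y^\top\|_F\le1 .$$
By (C.2) and independence of the modes, this variable has second moment at most $(2/w)^{|S'|}$. Distinct sets $S'$ give uncorrelated variables, since some centered factor occurs in only one of them. Their sum over $|S'|>d$ thus has second moment at most
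$$\sum_{i>d}\binom Ni\Big(\frac2w\Big)^i\le\beta^2\sum_{i\ge2}\frac1{i!}\le\beta^2 .$$

By (C.3) and Minkowski's inequality, $\langle\mathbf x,(\Sigma_\Gamma-\Sigma_{\Gamma'})\mathbf y\rangle$ has $L^2$ norm at most $2\beta/D$. Sum the squares over pairs from an orthonormal basis of $E$. The two projected covariances then differ by at most $2\beta\dim E/D$ in expected Frobenius norm. Both are at least $\frac\eta{2D}\mathrm{Id}$, so (F4) gives the claim. ∎

Given its seed, a linear sketch of size $m$ is a function of the projection of $\mathcal X$ onto a fixed subspace of dimension at most $m$. Taking $\lambda=0$ and using (A.3) proves property (c) for linear sketches.

## Appendix D From Linear Sketches to Arbitrary Algorithms

Let $T=D^2$ and $\sigma=C_1\sqrt L$, where $C_1$ is a large absolute constant chosen before $C_0$. Present $\mathcal X$ by the stream
$$\mathcal H_1,\ \dots,\ \mathcal H_T,\ \mathcal X+\mathcal W,\qquad\mathcal W=-\sum_t\mathcal H_t,$$
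where the $\mathcal H_t$ are independent $\mathcal N(0,\sigma^2\mathrm{Id}_D)$.

**Lemma D.1.** *If $\Gamma,\Gamma'$ differ in one element, the two laws of the view of an $m$-bit algorithm on this stream are within $0.004+120\beta m/\eta$ in total variation.*

*Proof.* Fix the seed and condition on the sequence $y$ of the first $T$ memory states, which is independent of $\mathcal X$ and the frame. The $\mathcal H_t$ remain independent. Each is now a Gaussian conditioned on a set of some measure $e^{-\kappa_t}$, with characteristic function $\phi_t$. A state takes at most $2^m$ values, so the entropy bound gives $\mathbb E_y\kappa_t\le m$.

*The large Fourier coefficients lie near a small subspace.* Let $\Xi=\{\xi:\frac1T\sum_t|\phi_t(\xi)|\ge\frac12\}$. Choose a maximal sequence $\xi_1,\dots,\xi_\ell\in\Xi$ in which each vector has distance more than $4/\sigma$ from the span of its predecessors. Let $E$ be the span of the sequence.

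For an unconditioned Gaussian update $\mathcal H$, each $\langle\xi_i,\mathcal H\rangle$ has variance at least $16$ given the earlier ones. Since $e^x\le\cosh1+x\sinh1$ on $[-1,1]$, for any phases $\vartheta_i$,
$$\mathbb E\exp\sum_i\cos(\langle\xi_i,\mathcal H\rangle-\vartheta_i)\le(\cosh1+e^{-8}\sinh1)^\ell\le e^{0.45\ell}.$$
Conditioning increases this expectation by a factor of at most $e^{\kappa_t}$. Taking $\vartheta_i=\arg\phi_t(\xi_i)$, Jensen's inequality gives $\sum_i|\phi_t(\xi_i)|\le\kappa_t+0.45\ell$. Averaging over $t$ yields $\ell\le\frac{20}T\sum_t\kappa_t$, so $\mathbb E_y\dim E\le20m$. By maximality and the AM–GM inequality,
$$\prod_t|\phi_t(\xi)|\le2^{-T}\quad\text{whenever }\mathrm{dist}(\xi,E)>4/\sigma.\tag{D.1}$$

*The last update hides shifts orthogonal to $E$.* Put $\lambda=\eta/(2D)$ and write $\mathcal X=\mathcal X_0+\mathcal Y$, with $\mathcal Y\sim\mathcal N(0,\lambda\mathrm{Id})$ independent of $\mathcal X_0$ and the frame. Let $f$ be the density of $\mathcal W+\mathcal Y$ given $y$, and let $\mu=\int\|x\|f(x)\,dx$. Then $\mathbb E_y\mu\le\sigma D^{3/2}+1$.

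Fix a real Schwartz function $\chi$ on $\mathbb R$ whose Fourier transform takes values in $[0,1]$ and equals $1$ on $[-4,4]$. For a unit vector $v\perp E$, put $g(x)=\int f(x-\sigma zv)\chi(z)\,dz$. Then
$$\|g(\cdot+av)-g\|_1\le C|a|/\sigma.$$
The transforms of $f$ and $g$ agree where $|\langle\xi,v\rangle|\le4/\sigma$. Elsewhere, (D.1) bounds their difference by $2^{-T}e^{-\lambda\|\xi\|^2/2}$. Fourier inversion gives $\|f-g\|_\infty\le2^{-T}\lambda^{-D/2}$. Splitting the integral at radius $\sigma D^2$,
$$\|f-g\|_1\le(2\sigma D^2)^D2^{-T}\lambda^{-D/2}+\frac{C(\mu+\sigma)}{\sigma D^2}=:\zeta .$$
By (A.2), $D$ is large and exceeds both $L$ and $1/\eta$. Since $T=D^2$, we get $\mathbb E_y\zeta\le10^{-4}$. Every shift $x\perp E$ therefore satisfies
$$\|f(\cdot+x)-f\|_1\le2\zeta+C\|x\|/\sigma.$$

*Conclusion.* We have $\mathbb E\|\mathcal X_0\|\le\sqrt{L+3}$. Replacing $\mathcal X_0$ by its projection onto $E$ in the last update thus changes the law of the view by at most $0.002$, under either $\mathbb P_\Gamma$ or $\mathbb P_{\Gamma'}$. After the replacement, the final state depends on $\mathcal X_0$ only through that projection. Since $E$ is independent of the frame, Lemma C.2 bounds the remaining distance by $6\beta\cdot20m/\eta$. ∎

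## Appendix E Proof for Proposition 3.4

**Compression.** We first show that, for $0<\delta\le1$, a positive semidefinite $\sigma$ of trace at most $2I$ is within $\delta$ in $\|\cdot\|_\otimes$ of a positive semidefinite operator described by $\mathrm{poly}(N,I,1/\delta)$ bits. This is the multiplicative-weights argument of [21].

Assume $\sigma\neq0$. Let $\rho=\sigma/\mathrm{tr}\,\sigma$, $\vartheta=\delta/(16I)$ and $\omega=e^A/\mathrm{tr}\,e^A$, starting from $A=0$. While some element $\mathbf M$ of the net in Lemma F.2, taken with either sign, has $\mathrm{tr}(\rho-\omega)\mathbf M>2\vartheta$, add $\vartheta\mathbf M$ to $A$.

The potential $\ln\mathrm{tr}\,e^A-\mathrm{tr}\,\rho A$ is nonnegative and starts at $N\ln I$. By the Golden–Thompson inequality, each step changes it by at most $\vartheta\,\mathrm{tr}(\omega-\rho)\mathbf M+\vartheta^2<-\vartheta^2$. After at most $N\ln I/\vartheta^2$ steps, $\|\rho-\omega\|_\otimes\le4\vartheta$. We store the list of steps and $\mathrm{tr}\,\sigma$ to accuracy $\delta/2$.

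**Merging.** Pad $T$ to a power of two and put $\delta=\varepsilon/(NI(1+\log_2T))$. Treat each mode $n$ separately. For a dyadic interval $J$ of times, define
$$\mathbf G_J=\sum_{t\in J}\mathbf X_t^{(n)}\mathbf X_t^{(n)\top},\qquad\sigma_J=\mathbf G_J^{\dagger/2}\Big(\sum_{t\in J}\mathbf x_t\mathbf x_t^\top\Big)\mathbf G_J^{\dagger/2},$$
where $\mathbf x_t=\mathrm{vec}\,\mathcal X_t$ and $\mathbf G_J$ acts on mode $n$. Then $\mathrm{tr}\,\sigma_J\le I$.

For $J'\subseteq J$, put $\mathbf K_{JJ'}=\mathbf G_J^{\dagger/2}\mathbf G_{J'}^{1/2}$. These maps compose along nested intervals, and $\sigma_J$ is the sum of $\mathbf K_{JJ'}\sigma_{J'}\mathbf K_{JJ'}^\top$ over the two halves $J'$ of $J$.

The algorithm keeps the exact matrix $\mathbf G_J$ and a compressed approximation of $\sigma_J$ for the $O(\log T)$ maximal completed intervals. It merges two halves by the formula above and compresses again. The error introduced at $J'$ contributes at most $\delta\|\mathbf K_{JJ'}\|^2\le\delta\,\mathrm{tr}(\mathbf G_J^\dagger\mathbf G_{J'})$ at $J$. These contributions sum to at most $\delta I$ on each level, so the total is at most $\varepsilon/N$. By induction, this also keeps all traces below $2I$.

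**Recovery.** Let $\sigma,\mathbf G$ belong to the full interval, and let $\mathbf R=\mathrm{Id}-\mathbf U_n\mathbf U_n^\top$. Then
$$\sum_t\|P_{[n-1]}R_n\mathcal X_t\|^2=\mathrm{tr}\big(\sigma\,P_{[n-1]}\,\mathbf G^{1/2}\mathbf R\mathbf G^{1/2}\big).$$
We have $\|\mathbf G^{1/2}\mathbf R\mathbf G^{1/2}\|\le\mathrm{tr}\,\mathbf G\mathbf R\le\sum_t\mathrm{err}_{\mathcal X_t}(\mathbf U)$. The stored approximation therefore gives this term within an $\varepsilon/N$ fraction of the total error. Now sum over $n$, using $\mathrm{Id}-P_{[N]}=\sum_nP_{[n-1]}R_n$. ∎

## Appendix F Technical Lemmas

### F.1 Polynomials and Nets

*Proof for Lemma 2.1.* Let $p$ be optimal and let $M=\max_{[0,N]}|p'|\ge p(1)-p(0)\ge1$. On $[0,N]$ we have $-M/2\le p\le\gamma_d+M/2$. Markov's polynomial inequality gives $M\le d^2(\gamma_d+M)/N$, which implies the lower bound.

For the upper bound, let $\mathsf T_d$ be the Chebyshev polynomial and $x(h)=(N+1-2h)/(N-1)$. Then $a=\mathsf T_d(x(0))\ge1+2d^2/(N-1)$. The polynomial $(a-\mathsf T_d(x(h)))/(a-1)$ is feasible with $\gamma=1+2/(a-1)$. ∎

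**Lemma F.1** (cf. [13])**.** *There are permutation-invariant distributions $\nu^+,\nu^-$ of a set $S\subseteq[N]$, with $\nu^+(S\ne\emptyset)=1$ and $\nu^-(S\ne\emptyset)=1/\gamma_d$, under which $S\cap S'$ has the same law whenever $|S'|\le d$.*

*Proof.* Linear programming duality for (2.1) gives weights $a_h^+,a_h^-\ge0$, $h\in[N]$, with
$$\sum_ha_h^+=\gamma_d,\qquad\sum_ha_h^-=1,\qquad\sum_h(a_h^+-a_h^-)h^i=0\quad(1\le i\le d).$$
Under $\nu^\pm$, let $S$ be a uniform $h$-subset with probability $a_h^\pm/\gamma_d$, and let it be empty otherwise. The first $d$ moments of $|S|$ agree. Hence so do the probabilities $\mathbb P(S'\subseteq S)=\mathbb E\binom{|S|}{|S'|}/\binom N{|S'|}$ for $|S'|\le d$. Inclusion–exclusion completes the proof. ∎

**Lemma F.2.** *For side length $I$, there is a set of at most $(1+4N)^{NI^2}$ tensor products $\mathbf M$ of symmetric contractions such that $\|\sigma\|_\otimes\le2\max_{\mathbf M}|\mathrm{tr}\,\sigma\mathbf M|$ for all $\sigma$.*

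*Proof.* By a volume bound, the symmetric contractions have a $1/(2N)$-net in operator norm of size at most $(1+4N)^{I^2}$. Replacing the $N$ factors by net points, one at a time, changes the trace by at most $\|\sigma\|_\otimes/2$ in total. ∎

### F.2 Quoted Facts

**(F1)** [22] A standard normal $a\times b$ matrix $\mathbf G$ with $a\ge b+2$ has $\mathbb E\|\mathbf G^\dagger\|_F^2=b/(a-b-1)$.

**(F2)** [23, Chapters 4 and 8] Consider events indexed by $v$ real parameters. Suppose that, for each outcome, membership is a fixed Boolean combination of three polynomial inequalities of degree at most $\ell\ge2$ in the parameters. Then the family has VC dimension $O(v\log\ell)$. With at least $Cv\log\ell$ independent samples, all empirical frequencies are within $0.1$ of their probabilities, with probability at least $0.9$.

**(F3)** [24] For symmetric $\mathbf B$ and standard normal $\mathbf g$, with probability at least $1-2e^{-u}$,
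$$|\mathbf g^\top\mathbf B\mathbf g-\mathrm{tr}\,\mathbf B|\le C(\|\mathbf B\|_F\sqrt u+\|\mathbf B\|u).$$

**(F4)** [25] For positive definite $\Sigma,\Sigma'$, the total variation distance between $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Sigma')$ is at most $\frac32\|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}\|_F$.
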